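# A short convergence proof for a nonmonotone hybrid conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorem of Li and Yang for a nonmonotone hybrid conjugate gradient method. The proof covers the whole parameter range under the original hypotheses: a bounded level set, a Lipschitz gradient, and averaging weights bounded away from one. It uses one inequality for the conjugate gradient parameter, a rescaling of the directions, and the Pythagorean theorem. For uniformly convex functions and the strong Wolfe line search, the same estimates give a linear rate, provided that the parameter $\mu$ is below its upper limit or that $\|d_k\|/\|g_k\|$ is bounded. An example shows that this proviso cannot be omitted altogether.

**Keywords:** unconstrained optimization; hybrid conjugate gradient method; nonmonotone line search; global convergence; linear convergence rate

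## 1 Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

in which $f$ has a continuous gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A conjugate gradient method for (1) takes steps $\alpha_k>0$ along directions $d_k$ according to

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{2}$$

Li and Yang [1] studied (2) with the hybrid parameter of Lu *et al.* [2],

$$\beta_k=\begin{cases}\dfrac{g_k^T(g_k-d_{k-1})}{d_{k-1}^T(g_k-g_{k-1})}, & \text{if } \Bigl|1-\dfrac{g_k^Td_{k-1}}{\|g_k\|^2}\Bigr|\le\mu,\\[3mm] \dfrac{\mu\|g_k\|^2}{d_{k-1}^Tg_k-\lambda d_{k-1}^Tg_{k-1}}, & \text{otherwise}.\end{cases} \tag{3}$$

Their line search is the nonmonotone one of Zhang and Hager [3]. Starting from $Q_0=1$ and $C_0=f_0$, with weights $\zeta_k\in[0,1]$, it updates

$$Q_{k+1}=\zeta_kQ_k+1,\qquad C_{k+1}=\frac{\zeta_kQ_kC_k+f_{k+1}}{Q_{k+1}}, \tag{4}$$

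and accepts $\alpha_k$ when

$$f_{k+1}\le C_k+\rho\alpha_kg_k^Td_k, \tag{5}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{6}$$

Throughout, $\zeta_{\max}=\sup_k\zeta_k$, and the constants satisfy

$$0<\rho<\sigma<\lambda\le1,\qquad 0<\mu\le\frac{\lambda-\sigma}{1-\sigma}. \tag{7}$$

The main result of [1], Theorem 2.1, states that under Assumption 1 below and $\zeta_{\max}<1$, either some $g_k$ vanishes or $\liminf\|g_k\|=0$. Its proof passes through four lemmas. It also relies on three lemmas and the proofs of two theorems in [2], and on a lemma in [3].

The shortest earlier approach to such results that we know is that of Dai and Yuan [4, 5]; see [6, 7] for later uses. One proves descent and compares $\beta_k$ with $g_k^Td_k/g_{k-1}^Td_{k-1}$. One then squares the relation $d_k+g_k=\beta_kd_{k-1}$, divides by $(g_k^Td_k)^2$ and completes a square. The resulting recursion contradicts the separately proved Zoutendijk condition [8]. For exact line searches the recursion is immediate from $g_k\perp d_{k-1}$, as in the classical analysis of the Fletcher-Reeves method [8]. The algebra is there because inexact searches destroy this orthogonality.

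Our purpose is to make the inexact, hybrid and nonmonotone case nearly as short as the exact one. A single computation, common to both branches of (3), yields descent and the required bound on $\beta_k$. We then scale each direction to have slope $-1$ and split it along and across $g_k$. These two parts are orthogonal for every line search, so the recursion can be read off without expanding a square.

The recursion itself and the comparison with the harmonic series are due to Dai and Yuan. The stepsize estimate is the classical one behind [8], and the use of the decrease of $C_k$ comes from [3]. Directions of fixed slope, obtained by projection onto a hyperplane, were used by Neumaier *et al.* [9] to design a different method. Our contribution to the main theorem is the shorter derivation, which invokes none of these results.

Section 2 contains the complete proof of global convergence. Section 3 treats the linear rate, and Section 4 shows by an example that the rate theorem of [1] needs a hypothesis missing from its statement.

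## 2 The algorithm and its global convergence

The method of [1], with zero stopping tolerance, is as follows.

**Algorithm 1**

Step 1. Choose $x_0\in R^n$, and put $d_0=-g_0$, $C_0=f_0$, $Q_0=1$, $k=0$.

Step 2. Stop if $g_k=0$. Otherwise find $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies (5) and (6).

Step 3. Update $Q_{k+1}$ and $C_{k+1}$ by (4). If $g_{k+1}\ne0$, form $d_{k+1}$ by (2) and (3). Increase $k$ by one and return to Step 2.

**Assumption 1**

(i) The set $\Omega_0=\{x: f(x)\le f_0\}$ is bounded.

(ii) There is a constant $L$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega_0$.

By (i), $f$ attains its minimum $f^*$. Put

$$a_k=-g_k^Td_k,\qquad r=\frac{\mu}{\lambda-\sigma+\mu\sigma}.$$

Condition (7) gives $\mu\le1$ and $0<r\le1$. Moreover, $r=1$ exactly when $\mu=(\lambda-\sigma)/(1-\sigma)$.

**Lemma 2.1** *As long as Algorithm 1 has not stopped, $a_k>0$, and for $k\ge1$,*

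$$|\beta_k|a_{k-1}\le ra_k. \tag{8}$$

*Proof* We have $a_0=\|g_0\|^2>0$. Suppose that $a=a_{k-1}>0$, and let $s=g_k^Td_{k-1}$. By (6), $s\ge-\sigma a$, so the denominators in (3) satisfy $s+a\ge s+\lambda a>0$. In both branches,

$$\mu\|g_k\|^2\ge|\beta_k|(s+\lambda a)\qquad\text{and}\qquad\beta_ks\le|\beta_k|s.$$

In the second branch these are equalities. In the first, the test $|\|g_k\|^2-s|\le\mu\|g_k\|^2$ bounds the numerator of $\beta_k$ and forces $s\ge0$. Therefore

$$\mu a_k=\mu\|g_k\|^2-\mu\beta_ks\ge|\beta_k|\bigl((1-\mu)s+\lambda a\bigr)\ge|\beta_k|(\lambda-\sigma+\mu\sigma)a.$$

This is (8). It gives $a_k>0$ when $\beta_k\neq0$, and otherwise $a_k=\|g_k\|^2>0$. □

**Theorem 2.1** *Let Assumption 1 hold and let $\zeta_{\max}<1$. If Algorithm 1 performs $N\ge1$ steps, then*

$$\min_{0\le k<N}\|g_k\|^2\le\frac{D}{\ln(N+1)},\qquad D=\frac{L(f_0-f^*)}{\rho(1-\sigma)(1-\zeta_{\max})}. \tag{9}$$

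*Consequently, either $g_k=0$ for some $k$, or $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof* Set $u_k=d_k/a_k$ and $t_k=\alpha_ka_k>0$. Then

$$x_{k+1}=x_k+t_ku_k,\qquad g_k^Tu_k=-1,\qquad g_{k+1}^Tu_k\ge-\sigma,\qquad f_{k+1}\le C_k-\rho t_k.$$

By (4) and induction, $1\le Q_k\le1/(1-\zeta_{\max})$, and so

$$C_k-C_{k+1}=\frac{C_k-f_{k+1}}{Q_{k+1}}\ge(1-\zeta_{\max})\rho t_k. \tag{10}$$

In particular $f^*\le f_{k+1}\le C_{k+1}\le C_k\le f_0$. Thus the iterates stay in $\Omega_0$, and

$$1-\sigma\le(g_{k+1}-g_k)^Tu_k\le Lt_k\|u_k\|^2. \tag{11}$$

Since $g_k^Tu_k=-1$, the component of $u_k$ along $g_k$ has length $1/\|g_k\|$. For $k\ge1$, the component orthogonal to $g_k$ is that of $\beta_kd_{k-1}/a_k$, so by (8) its length is at most $r\|u_{k-1}\|$. The Pythagorean theorem gives

$$\|u_k\|^2\le\frac1{\|g_k\|^2}+r^2\|u_{k-1}\|^2,\qquad \|u_0\|^2=\frac1{\|g_0\|^2}. \tag{12}$$

Let $\gamma$ be the minimum in (9). Since $r\le1$, (12) gives $\|u_k\|^2\le(k+1)/\gamma$ for $k<N$. Inserting this in (11) and summing with the help of (10), we obtain

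$$(1-\sigma)\gamma\sum_{k=0}^{N-1}\frac1{k+1}\le L\sum_{k=0}^{N-1}t_k\le\frac{L(f_0-f^*)}{\rho(1-\zeta_{\max})}.$$

This proves (9). If no $g_k$ vanishes, the positive numbers $\|g_k\|$ have infimum zero by (9), and hence lower limit zero. □

**Remark 2.1** If $\mu<(\lambda-\sigma)/(1-\sigma)$, then $r<1$, and (12) gives $\|u_k\|^2\le1/((1-r^2)\gamma)$. The same summation then improves the bound in (9) to $D/((1-r^2)N)$.

## 3 Linear convergence rate

In this section $f$ is uniformly convex on $\Omega_0$. That is, for some $m>0$,

$$f(y)\ge f(x)+g(x)^T(y-x)+\frac m2\|y-x\|^2,\qquad x,y\in\Omega_0. \tag{13}$$

For $x,y\in\Omega_0$, this gives

$$f(x)-f^*\le\frac{\|g(x)\|^2}{2m},\qquad (g(y)-g(x))^T(y-x)\ge m\|y-x\|^2. \tag{14}$$

The first inequality follows by taking $y$ to be the minimizer, and the second by adding (13) to its copy with $x$ and $y$ exchanged. We also replace (6) by the strong Wolfe condition

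$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\qquad\textit{i.e.}\quad|g_{k+1}^Tu_k|\le\sigma. \tag{15}$$

Theorem 3.1 of [1] asserts a linear rate in this setting, for twice continuously differentiable $f$, when $\zeta_{\max}<1$, $\sigma<\lambda/(1+\mu)$ and the stepsizes are bounded. Its proof also uses the bound $\|d_k\|\le c_1\|g_k\|$, which is assumed in Lemma 3.2 of [1] but is not listed in the theorem.

We prove the rate under this bound, without the extra conditions on $\sigma$ and on the stepsizes. We also show that the bound need not be assumed when $r<1$.

**Lemma 3.1** *Let Assumption 1 and (13) hold, let $\zeta_{\max}<1$, and let the steps of Algorithm 1 satisfy (5) and (15). Suppose that at least one of the following is true:*

(a) $\mu<(\lambda-\sigma)/(1-\sigma)$;

(b) *$\|d_k\|\le c_1\|g_k\|$ for some constant $c_1$ and all $k$.*

*Then there is a constant $K$ such that $\|g_k\|\|u_k\|\le K$ for all $k$.*

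*Proof* Note that $\|g_0\|\|u_0\|=1$. By (14) and (15),

$$mt_k\|u_k\|^2\le(g_{k+1}-g_k)^Tu_k\le1+\sigma.$$

Using (12) and $\|g_{k+1}\|\le\|g_k\|+Lt_k\|u_k\|$, we find

$$\|g_{k+1}\|\|u_{k+1}\|\le1+r\|g_{k+1}\|\|u_k\|\le r\|g_k\|\|u_k\|+1+\frac{L(1+\sigma)}m.$$

In case (a) we have $r<1$, so $K=(1+L(1+\sigma)/m)/(1-r)$ will do.

In case (b), (15) and (8) give, for $k\ge1$,

$$\|g_k\|^2=a_k+\beta_kg_k^Td_{k-1}\le a_k+\sigma|\beta_k|a_{k-1}\le(1+\sigma)a_k.$$

The same bound is clear for $k=0$. Hence $K=(1+\sigma)c_1$ will do. □

**Theorem 3.1** *Under the hypotheses of Lemma 3.1, there is $\vartheta\in(0,1)$ such that every iterate satisfies*

$$f_k-f^*\le\vartheta^k(f_0-f^*). \tag{16}$$

*Proof* Lemma 3.1 and (11) give $\|g_k\|^2\le K^2Lt_k/(1-\sigma)$. By (13) and (15), $f_{k+1}-f_k\le t_kg_{k+1}^Tu_k\le\sigma t_k$. With (14), these yield

$$f_{k+1}-f^*\le Bt_k,\qquad B=\sigma+\frac{K^2L}{2m(1-\sigma)}.$$

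Since $\rho t_k\le C_k-f_{k+1}$, it follows from (10) that

$$C_k-f^*\le\Bigl(1+\frac B\rho\Bigr)(C_k-f_{k+1})\le\frac{\rho+B}{\rho(1-\zeta_{\max})}(C_k-C_{k+1}).$$

Thus $C_{k+1}-f^*\le\vartheta(C_k-f^*)$ with $\vartheta=1-\rho(1-\zeta_{\max})/(\rho+B)$. As $f_k\le C_k$ and $C_0=f_0$, (16) follows. □

## 4 An example with sublinear convergence

The following example meets all the hypotheses printed in Theorem 3.1 of [1], yet violates (16). Hence (a) and (b) cannot both be dropped. The example has $\lambda=1$, and we do not decide whether (b) can be dropped when $\lambda<1$ and $\mu$ is at its upper limit.

We first prescribe the iterates and then fit a function to them by disjoint local corrections of a quadratic. This is a familiar device, used in the same form for the DFP method by Liu *et al.* [10].

**Theorem 4.1** *Let $\mu=\lambda=1$, $\rho=1/4$ and $\sigma=1/3$, and let the weights $\zeta_k\in[0,1]$ be arbitrary. There are a function $f\in C^2(R^2)$, with $\frac12I\preceq\nabla^2f\preceq\frac32I$ and $f^*=0$, and an infinite run of Algorithm 1 such that (5) and (15) hold, $\alpha_k<1$, $f_k>0$, and $f_{k+1}/f_k\to1$.*

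*Proof* Let $\delta\in(0,1/4]$, to be fixed below. Starting from $p_0=0$, define

$$\varepsilon_k=\frac{\delta}{(k+1)(1+p_k^2)},\qquad b_k=\frac{1-\varepsilon_kp_k}{1+\varepsilon_k^2},\qquad p_{k+1}=p_k+\varepsilon_kb_k,\qquad\alpha_k=\frac{b_k^2}{b_k^2+p_{k+1}^2}.$$

By induction, $0\le\varepsilon_kp_k\le1/8$, $1/2\le b_k\le1$, and $p_k$ is strictly increasing. If $p_k$ were bounded, its increments would exceed a positive multiple of $1/(k+1)$, which is impossible. So $p_k\to\infty$. Since $b_k^2+p_{k+1}^2=(1+p_k^2)/(1+\varepsilon_k^2)$, we have

$$\frac1{4(1+p_k^2)}\le\alpha_k<1,\qquad\alpha_k\to0. \tag{17}$$

Identify $R^2$ with the complex plane, so that $v^Tw=\operatorname{Re}(\bar vw)$. Run (2) and (3) from $x_0=1$ with these stepsizes and with the prescribed vectors $g_k=(1-i\varepsilon_k)x_k$. With $u_{-1}=0$, we claim that

$$x_k\neq0,\qquad\bar x_ku_{k-1}=ip_k. \tag{18}$$

This holds for $k=0$. If it holds for $k$, then $g_k^Tu_{k-1}=-\varepsilon_kp_k$. For $k\ge1$ this number is negative, so the second branch of (3) applies and gives $a_k=\beta_ka_{k-1}$. Hence, for $k=0$ as well,

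$$a_k=\frac{\|g_k\|^2}{1+g_k^Tu_{k-1}}=\frac{\|x_k\|^2}{b_k},\qquad u_k=u_{k-1}-\frac{g_k}{a_k},\qquad\bar x_ku_k=-b_k+ip_{k+1}.$$

It follows that $t_k=\alpha_ka_k=b_k/\|u_k\|^2$, and so $\bar x_{k+1}u_k=ip_{k+1}\neq0$. This proves (18). It also gives

$$\|x_{k+1}\|^2=\|x_k\|^2-b_kt_k=(1-\alpha_k)\|x_k\|^2. \tag{19}$$

The numbers $h_k=\|x_k\|/(24(1+p_k^2))$ decrease and are less than $1$. By (17) and (19),

$$\|x_k\|-\|x_{k+1}\|\ge\frac{\alpha_k\|x_k\|}2\ge3h_k.$$

Thus the closed discs with centers $x_k$ and radii $h_k$ are disjoint, and none of them contains the origin. Take a smooth function $\chi$ supported in the unit disc and equal to $1$ near the origin, and put

$$f(x)=\frac12\|x\|^2+\sum_{k\ge0}\chi\Bigl(\frac{x-x_k}{h_k}\Bigr)(g_k-x_k)^T(x-x_k).$$

We have $\|g_k-x_k\|=24\delta h_k/(k+1)$. Therefore the $k$th term, its gradient and its Hessian are bounded by $M\delta/(k+1)$, where $M$ depends only on $\chi$. As the supports are disjoint, the series converges uniformly together with its first two derivatives.

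Choose $\delta$ with $M\delta\le1/2$. Then $f\in C^2(R^2)$ has the stated Hessian bounds, and $f(0)=0$, $\nabla f(0)=0$. Moreover, $f_k=\|x_k\|^2/2$ and $\nabla f(x_k)=g_k$.

By (19), $f_k-f_{k+1}=b_kt_k/2\ge\rho t_k$. The value $C_k$ is a weighted mean of the decreasing values $f_0,\dots,f_k$, so $C_k\ge f_k$ and (5) holds. Condition (15) holds because $|g_{k+1}^Tu_k|=\varepsilon_{k+1}p_{k+1}\le1/8$. Finally, $f_{k+1}/f_k=1-\alpha_k\to1$. □

## References

1. Li, W, Yang, Y: A nonmonotone hybrid conjugate gradient method for unconstrained optimization. J. Inequal. Appl. **2015**, 124 (2015)
2. Lu, YL, Li, WY, Zhang, CM, Yang, YT: A class new conjugate hybrid gradient method for unconstrained optimization. J. Inf. Comput. Sci. **12**(5), 1941-1949 (2015) (cited as reported in [1])
3. Zhang, H, Hager, WW: A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. **14**, 1043-1056 (2004)
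4. Dai, YH, Yuan, Y: A nonlinear conjugate gradient method with a strong global convergence property. SIAM J. Optim. **10**, 177-182 (1999)
5. Dai, YH, Yuan, Y: An efficient hybrid conjugate gradient method for unconstrained optimization. Ann. Oper. Res. **103**, 33-47 (2001)
6. Sato, H: A Dai-Yuan-type Riemannian conjugate gradient method with the weak Wolfe conditions. Comput. Optim. Appl. **64**, 101-118 (2016)
7. Lucambio Pérez, LR, Prudente, LF: On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617 (2026)
8. Zoutendijk, G: Nonlinear programming, computational methods. In: Abadie, J (ed.) Integer and Nonlinear Programming. North-Holland, Amsterdam (1970)
9. Neumaier, A, Kimiaei, M, Azmi, B: Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. Numer. Algorithms (2024)
10. Liu, B, Wang, Z, Wen, Z, Yuan, Y, Zhang, L: On the nonconvergence of the DFP method. arXiv:2608.21708 (2026)
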